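\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}

\title{Sharp limits for two quantum functional inequalities: the $1$-log-Sobolev
inequality with side information and the Stroock--Varopoulos inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

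\begin{abstract}
Beigi, Datta and Rouz\'e derived quantum reverse hypercontractivity from two
results: a lower bound of $1/4$ on the $1$-log-Sobolev constant of products of
generalized depolarizing semigroups, and a Stroock--Varopoulos inequality for
strongly reversible generators. We study how far each can be improved, in finite
dimensions. The bound $1/4$ remains valid with quantum side information, and in
that setting we find the optimal constant. For any number of copies of the
semigroup with faithful invariant state $\sigma$, it is the constant of a
classical coin of bias $1/\tr\sigma^{-1}$. This follows from a more general
theorem: for every conditional expectation on a matrix algebra that preserves a
faithful state, the $1$-log-Sobolev constant and the entropy contraction
coefficients of the associated semigroup are exactly those of a coin whose bias
is the inverse of the Pimsner--Popa index. Without side information we obtain a
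lower bound strictly above $1/4$, but not the exact constant of the tensor
powers. Next we show that two copies of a reversible generator satisfy the
Stroock--Varopoulos inequality, even for one pair of distinct exponents in
$(0,2]$, only if the generator is strongly reversible.
\end{abstract}

\section{Introduction}

Consider the Markov chain on a finite set which, at rate one, forgets its
position and draws a new one from a distribution $\pi$. The rate at which
relative entropy to $\pi$ decays is measured by the \emph{$1$-log-Sobolev
constant}. For this chain the constant depends only on the smallest atom $s$ of
$\pi$, and it is the same as for a coin of bias $s$~\cite{MFW16}. Two further
facts make it useful. First, $n$ independent copies of the chain have the same
constant as one copy. Second, the \emph{Stroock--Varopoulos inequality}, which
compares Dirichlet forms of different orders, turns the constant into a
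\emph{reverse hypercontractivity inequality}~\cite{MOS13}.

\paragraph{The quantum case:}
The quantum analogue of this chain is the generalized depolarizing semigroup with
invariant state $\sigma$. M\"uller-Hermes, Fran\c ca and Wolf~\cite{MFW16}
computed its constant for one copy. For $n$ copies, Beigi, Datta and
Rouz\'e~\cite[Theorem~19]{BDR20} proved the lower bound $1/4$, as did Capel, Lucia
and P\'erez-Garc\'ia~\cite{CLP18}. The argument of~\cite{BDR20} is unaffected if
the $n$ systems are correlated with a reference system on which nothing acts. It
therefore bounds the \emph{complete} constant, which is the infimum over all
reference systems.

Gao and Rouz\'e~\cite{GR22} related complete constants to the Pimsner--Popa
index~\cite{PP86}. They also showed that the complete constant of the qubit
depolarizing semigroup is smaller than the ordinary one. The work closest to ours
is that of Gao and Zhao~\cite{GZ26}, who bound entropy contraction for semigroups
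built from a conditional expectation in terms of its index. To our knowledge
their upper and lower bounds agree only asymptotically, as the index grows. Index
bounds for general channels appear in~\cite{GG26}. An inequality for partial
pinchings of one qubit is a main step in the quantum Mrs.\ Gerber's lemma of
Beigi and Mehrabi~\cite{BM26}. For recent progress on the $2$-log-Sobolev
constant, which we do not consider, see~\cite{DGOYZ26,Fang26}.

The quantum Stroock--Varopoulos inequality of~\cite[Theorem~14]{BDR20} assumes
\emph{strong} reversibility, also called GNS symmetry. Ordinary reversibility, or
KMS symmetry, is now known to be insufficient. Becker, Rouz\'e and
Salzmann~\cite{BRS26} gave a counterexample, and Wu~\cite{Wu26} gave a primitive
reversible generator whose $1/2$-log-Sobolev constant vanishes. Weaker
comparisons with universal constants are studied in~\cite{GW26,Wang26}. One may
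still hope that the inequality holds, stably under tensor powers, on some class
lying between the two notions of reversibility.

\subsection{Our results}

Our main result is Theorem~\ref{thm:main}. Let $E$ be a conditional expectation
on a matrix algebra that preserves a faithful state, and let $C$ be its index.
The theorem gives the exact $1$-log-Sobolev constant of the generator $\cI-E$,
and the exact entropy contraction coefficient of its semigroup at every time.
They are those of a coin of bias $1/C$. No other feature of $E$ matters, and $E$
need not preserve the trace.

Theorem~\ref{thm:tensor} applies this to tensor powers. Write $\Lambda(s)/4$ for
the $1$-log-Sobolev constant of a coin of bias $s$. With side information, the
constant $1/4$ of~\cite{BDR20} can be raised to
\[
\tfrac14\,\Lambda\big(1/\tr\sigma^{-1}\big)
\]
for every $n$, and no further. The extremal states are mixtures of an invariant
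state with one explicit entangled vector. In particular, the complete constant of
the depolarizing semigroup in dimension $d$ equals the ordinary constant in
dimension $d^2$. For a qubit it is about $0.477$.

Without side information, Corollary~\ref{cor:bounds} places the constant of $n$
copies between $\Lambda(1/\tr\sigma^{-1})/4$ and $\Lambda(s_{\min}(\sigma))/4$.
Whether the upper value is always the right one was left open in~\cite{BDR20},
and we do not settle it. Our lower bound is the best that an argument valid with
side information can give.

Finally, Theorem~\ref{thm:SV} shows that there is no intermediate class for the
Stroock--Varopoulos inequality. Every reversible generator that is not strongly
reversible violates it on two copies, for every pair $0<p<q\le2$. By
Proposition~\ref{prop:one}, one copy may fail to reveal this.

\subsection{The classical argument}

We explain the idea behind Theorem~\ref{thm:main} in the commutative case. Let
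$F$ be a probability density with respect to $\pi$, let $s$ be the smallest atom,
and put $\kappa=s/(1-s)$. For $y>0$ the set $P=\{F>1+y\}$ is empty or has measure
at least $s$. The excess of $F$ on $P$ is balanced by a deficit on the
complement, and this gives
\begin{equation}\label{eq:classical}
\E(F-1-y)_+\le \E(1-F-\kappa y)_+ .
\end{equation}
Equality holds for a coin of bias $s$ when $F>1$ on the rarer outcome.
Relative entropies are integrals over $y$ of the two sides
of~\eqref{eq:classical}, so the problem reduces to the coin.

In the quantum case $P$ is a projection. We would like to enlarge it to a
projection $T$ in the fixed algebra, and let $T-P$ play the role of the
complement. The index controls the rank of $T$, but not its weight in the
reference state $\tau$. We get around this by conjugating with $(\tau+u)^{-1/2}$
and integrating over $u>0$, which turns weights into ranks as in the
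Birman--Schwinger principle. If $E$ does not preserve the trace, $T$ has to couple
different values of $u$. The result is an averaged form of~\eqref{eq:classical},
which is enough for the relative entropy. The rank count is related to those
behind Rotfel'd's trace inequality and the finite-dimensional index formula
in~\cite{PP86}.

\section{Notations}

All Hilbert spaces are finite dimensional and logarithms are natural. We write
$\II$ for the identity operator, $\cI$ for the identity superoperator, and $X_+$
for the positive part of a self-adjoint $X$. The relative entropy is
$D(\rho\|\tau)=\tr\rho(\log\rho-\log\tau)$. The smallest eigenvalue of a state
$\sigma$ is $s_{\min}(\sigma)$.

\subsection{Conditional expectations}

A conditional expectation on the operators on $\cH$ that preserves a faithful
state has the following form in the Schr\"odinger picture. There are a
decomposition $\cH=\bigoplus_k\cH_{A_k}\otimes\cH_{B_k}$, with projections $\Pi_k$
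onto the summands, and faithful states $\sigma_k$ on $\cH_{A_k}$, such that
\begin{equation}\label{eq:E}
E(\rho)=\bigoplus_k\sigma_k\otimes\tr_{A_k}(\Pi_k\rho\,\Pi_k).
\end{equation}
We assume $E\ne\cI$. Let $\sigma_{k1}\le\sigma_{k2}\le\cdots$ be the eigenvalues
of $\sigma_k$, with orthonormal eigenvectors $\ket{k,i}$. Define
\begin{equation}\label{eq:index}
C(E):=\sum_k\sum_{i=1}^{r_k}\frac1{\sigma_{ki}},
\qquad r_k:=\min\{\dim\cH_{A_k},\dim\cH_{B_k}\}.
\end{equation}
Then $C(E)\ge2$. This number is the Pimsner--Popa index, that is, the least $C$
with $\rho\le CE(\rho)$ for all states $\rho$ (see Remark~\ref{rem:index}). Our
proofs use only the definition~\eqref{eq:index}.

The semigroup generated by $\cI-E$ is $\lambda\cI+(1-\lambda)E$ with
$\lambda=\e^{-t}$. Its entropy production at a faithful state $\rho$ is
\[
\tr(\rho-E\rho)(\log\rho-\log E\rho)=D(\rho\|E\rho)+D(E\rho\|\rho).
\]

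\subsection{The constants of a coin}

Let $d(x\|s)=x\log\frac xs+(1-x)\log\frac{1-x}{1-s}$. For $0<s\le1/2$ and
$0\le\lambda\le1$ define
\[
\Lambda(s):=1+\inf_{s<x<1}\frac{d(s\|x)}{d(x\|s)},\qquad
\eta_\lambda(s):=\sup_{s<x<1}\frac{d(\lambda x+(1-\lambda)s\,\|\,s)}{d(x\|s)}.
\]
The following facts are proved in Appendix~\ref{app:coin}.

\begin{lemma}\label{lem:coin}
We have $\eta_\lambda(s)\ge\lambda^2$ and $1<\Lambda(s)\le2$. The function
$\Lambda$ is strictly increasing, and $\Lambda(1/2)=2$.
\end{lemma}

For $z>-1$ put
\[
f_\lambda(z):=(1+\lambda z)\log(1+\lambda z)-\lambda z,\qquad
f_*(z):=z-\log(1+z).
\]
Let $\kappa=s/(1-s)$, and for a function $f$ write
\[
\widehat f(z):=f(z)+\kappa^{-1}f(-\kappa z),\qquad 0<z<1/\kappa .
\]
With $x=s(1+z)$, which ranges over $(s,1)$, substitution gives
\begin{equation}\label{eq:hat}
s\,\widehat{f_\lambda}(z)=d(\lambda x+(1-\lambda)s\,\|\,s),\qquad
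s\,\widehat{f_*}(z)=d(s\|x).
\end{equation}

\subsection{An integral formula for the relative entropy}

For faithful states $\rho,\tau$ let $\delta=\rho-\tau$ and
\[
h_\pm(y):=\tr(\pm\delta-y\tau)_+,\qquad y\ge0 .
\]
These functions are convex, Lipschitz and non-increasing. Since $\rho>0$, there
is $v_1<1$ such that $h_-$ vanishes on $[v_1,\infty)$. For $f\in C^2(-1,\infty)$
with $f(0)=f'(0)=0$, set
\begin{equation}\label{eq:Df}
D_f:=\int_0^\infty f''(y)\,h_+(y)\,\dd y+\int_0^1f''(-v)\,h_-(v)\,\dd v .
\end{equation}
These are the divergences of Hirche and Tomamichel~\cite{HT24}. Frenkel's
formula~\cite{Frenkel23}, in the form given in~\cite{HT24}, states that
\[
D(\rho\|\tau)=\int_1^\infty\Big(\frac{\tr(\rho-\gamma\tau)_+}{\gamma}
+\frac{\tr(\tau-\gamma\rho)_+}{\gamma^2}\Big)\dd\gamma .
\]
Apply it to the pairs $(\tau+\lambda\delta,\tau)$ and $(\tau,\rho)$ and change
variables. Since $f_\lambda''(z)=\lambda^2/(1+\lambda z)$ and
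$f_*''(z)=(1+z)^{-2}$, we get
\begin{equation}\label{eq:frenkel}
D(\tau+\lambda\delta\,\|\,\tau)=D_{f_\lambda},\qquad D(\tau\|\rho)=D_{f_*}.
\end{equation}

\section{Reduction to a coin}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $E\neq\cI$ be of the form~\eqref{eq:E} and let $0<s\le1/C(E)$. Then for every
faithful state $\rho$ and every $0\le\lambda\le1$,
\begin{align}
D(\rho\|E\rho)+D(E\rho\|\rho)&\ge\Lambda(s)\,D(\rho\|E\rho),\label{eq:mlsi}\\
D\big(\lambda\rho+(1-\lambda)E\rho\,\big\|\,E\rho\big)
&\le\eta_\lambda(s)\,D(\rho\|E\rho).\label{eq:sdpi}
\end{align}
For $s=1/C(E)$ both constants are optimal.
\end{theorem}

The main tool is the following substitute for~\eqref{eq:classical}. In this
section $\tau=E\rho$, $\delta=\rho-\tau$ and $\kappa=s/(1-s)$.

\begin{lemma}\label{lem:key}
Under the assumptions of Theorem~\ref{thm:main}, for every $a>0$,
\begin{equation}\label{eq:key}
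\int_a^\infty h_+(y)\,\frac{\dd y}{y}\le
\int_{\kappa a}^\infty h_-(y)\,\frac{\dd y}{y}.
\end{equation}
\end{lemma}

\begin{proof}
For $u>0$ let $Z(u):=(\tau+u)^{-1/2}\,\delta\,(\tau+u)^{-1/2}$.

\medskip\noindent\emph{Step 1: from weights to ranks.}
Let $n_y(u)$ be the number of eigenvalues of $Z(u)$ that exceed $y>0$. By
Sylvester's law of inertia, it is also the number of eigenvalues of
$\delta-y\tau$ that exceed $yu$. Hence $n_y$ is non-increasing, it vanishes for
large $u$, and $\int_0^\infty n_y(u)\,\dd u=h_+(y)/y$. Since
$\tr(Z(u)-a)_+=\int_a^\infty n_y(u)\,\dd y$, the same reasoning for $\pm\delta$
gives
\begin{equation}\label{eq:ranks}
\int_0^\infty\tr\big(\pm Z(u)-a\big)_+\,\dd u
=\int_a^\infty h_\pm(y)\,\frac{\dd y}{y},\qquad a>0.
\end{equation}

\medskip\noindent\emph{Step 2: enlarging the test.}
For an operator $X$ on $\cH$, let $X_{ki}=\bra{k,i}X\ket{k,i}$ be its diagonal
block, an operator on $\cH_{B_k}$. Write $\tau=\bigoplus_k\sigma_k\otimes\xi_k$.
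The relation $E\delta=0$ says that $\sum_i\delta_{ki}=0$ for every $k$. Moreover
$\tau+u$ acts on $\ket{k,i}\otimes\cH_{B_k}$ as $\sigma_{ki}\xi_k+u$. Therefore,
for all $k$ and $w>0$,
\begin{equation}\label{eq:zero}
\sum_i\sigma_{ki}\,Z(\sigma_{ki}w)_{ki}
=(\xi_k+w)^{-1/2}\Big(\sum_i\delta_{ki}\Big)(\xi_k+w)^{-1/2}=0 .
\end{equation}
Let $P(u)$ be the spectral projection of $Z(u)$ for $(a,\infty)$. Its rank is
$n(u):=n_a(u)$. Let $T_k(w)$ be the support projection of the positive
semidefinite operator $\sum_iP(\sigma_{ki}w)_{ki}$, and define
\[
T(u):=\bigoplus_{k}\sum_i\ket{k,i}\bra{k,i}\otimes T_k(u/\sigma_{ki}).
\]
These are projection-valued Borel functions that vanish for large arguments, so
the integrals below are finite. The support of $P(u)_{ki}$ lies in the range of
$T_k(u/\sigma_{ki})$. Thus $\tr P(u)(\II-T(u))=0$, which means $P(u)\le T(u)$.
Substituting $u=\sigma_{ki}w$ in the term with index $(k,i)$ and
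using~\eqref{eq:zero}, we find
\begin{equation}\label{eq:TZ}
\int_0^\infty\tr T(u)Z(u)\,\dd u
=\sum_k\int_0^\infty\tr\Big[T_k(w)\sum_i\sigma_{ki}Z(\sigma_{ki}w)_{ki}\Big]\dd w=0 .
\end{equation}

\medskip\noindent\emph{Step 3: the size of $T$.}
Each block $P(u)_{ki}$ has rank at most $n(u)$, so
\[
\tr T_k(w)\le\min\Big\{\dim\cH_{B_k},\ \sum_in(\sigma_{ki}w)\Big\}
\le\sum_{i=1}^{r_k}n(\sigma_{ki}w).
\]
The second inequality is clear if $r_k=\dim\cH_{A_k}$. Otherwise
$r_k=\dim\cH_{B_k}$, and we use that the integers $n(\sigma_{ki}w)$ are
non-increasing in $i$. Either the first $r_k$ of them are all at least one, or
all those after the $r_k$-th are zero, and in both cases the inequality holds.
Substituting as in~\eqref{eq:TZ} and using $\sum_i\sigma_{ki}=1$, we obtain
\begin{equation}\label{eq:size}
\int_0^\infty\tr T(u)\,\dd u=\sum_k\int_0^\infty\tr T_k(w)\,\dd w
\le C(E)\int_0^\infty n(u)\,\dd u\le\frac1s\int_0^\infty n(u)\,\dd u .
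\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
Since $T-P$ is a projection, for every $u$ we have
\begin{align*}
\tr(Z-a)_+&=\tr PZ-an\\
&=\tr TZ+\tr(T-P)(-Z-\kappa a)+\kappa a(\tr T-n)-an\\
&\le\tr TZ+\tr(-Z-\kappa a)_++\kappa a\Big(\tr T-\frac ns\Big),
\end{align*}
where we used $1+1/\kappa=1/s$. Integrate over $u$. The first term on the right
contributes zero by~\eqref{eq:TZ}, and the last is non-positive
by~\eqref{eq:size}. Now~\eqref{eq:key} follows from~\eqref{eq:ranks}.
\end{proof}

The next lemma turns this into a comparison of divergences.

\begin{lemma}\label{lem:reduction}
Under the assumptions of Theorem~\ref{thm:main}, let $f\in C^2(-1,\infty)$ satisfy
$f(0)=f'(0)=0$. Suppose that
\begin{itemize}
\item[{\rm(i)}] $W(v):=vf''(-v)$ is non-decreasing on $[0,1)$, and
\item[{\rm(ii)}] $\widehat f(z)\ge0$ for $0<z<1/\kappa$.
\end{itemize}
Then $D_f\ge0$.
\end{lemma}

\begin{proof}
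Taking $a=v_1/\kappa$ in Lemma~\ref{lem:key} shows that $h_+$ vanishes on
$[v_1/\kappa,\infty)$. Being convex and Lipschitz, it can be written as
$h_+(y)=\int(z-y)_+\,\mu(\dd z)$ for a finite positive measure $\mu$ on
$(0,v_1/\kappa]$. The function $W$ is continuous and non-decreasing with
$W(0)=0$. By Tonelli's theorem and Lemma~\ref{lem:key},
\begin{align*}
\int_0^1f''(-v)h_-(v)\,\dd v
&=\int_0^1\dd W(b)\int_b^\infty h_-(v)\frac{\dd v}{v}
\ge\int_0^1\dd W(b)\int_{b/\kappa}^\infty h_+(y)\frac{\dd y}{y}\\
&=\int_0^{1/\kappa}\kappa f''(-\kappa y)\,h_+(y)\,\dd y .
\end{align*}
Insert this in~\eqref{eq:Df}, and note that
$(\widehat f\,)''(y)=f''(y)+\kappa f''(-\kappa y)$ and
$\widehat f(0)=(\widehat f\,)'(0)=0$. Taylor's formula gives
\[
D_f\ge\int_0^{1/\kappa}(\widehat f\,)''(y)\,h_+(y)\,\dd y
=\int\widehat f(z)\,\mu(\dd z)\ge0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
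For~\eqref{eq:mlsi} take $f=f_*-cf_1$ with $c=\Lambda(s)-1\le1$. Condition (ii) of
Lemma~\ref{lem:reduction} holds by~\eqref{eq:hat} and the definition of $\Lambda$.
Moreover
\[
vf''(-v)=\frac v{1-v}\Big(\frac1{1-v}-c\Big)
\]
is a product of non-negative non-decreasing functions, so (i) holds. Thus
$D_f\ge0$, which by~\eqref{eq:frenkel} is~\eqref{eq:mlsi}.

For~\eqref{eq:sdpi} take $f=\eta f_1-f_\lambda$ with
$\eta=\eta_\lambda(s)\ge\lambda^2$. Again (ii) follows from~\eqref{eq:hat}, and
\[
vf''(-v)=\frac v{1-v}\Big(\eta-\lambda^2\,\frac{1-v}{1-\lambda v}\Big)
\]
is a product of non-negative non-decreasing functions. This
proves~\eqref{eq:sdpi}.

To prove optimality let $s=1/C(E)$. Choose orthonormal vectors
$\ket1,\dots,\ket{r_k}$ in each $\cH_{B_k}$, and define the unit vector
\begin{equation}\label{eq:psi}
\ket\psi:=\sum_k\sum_{i=1}^{r_k}\sqrt{\frac s{\sigma_{ki}}}\;\ket{k,i}\otimes\ket i .
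\end{equation}
Then
\[
\tau_0:=E(\ket\psi\bra\psi)
=\bigoplus_k\sigma_k\otimes\sum_{i=1}^{r_k}\frac s{\sigma_{ki}}\ket i\bra i,
\qquad\text{so}\qquad \tau_0\ket\psi=s\ket\psi .
\]
For $s<x<1$ put
\[
\rho_x:=\frac{x-s}{1-s}\,\ket\psi\bra\psi+\frac{1-x}{1-s}\,\tau_0 .
\]
This state satisfies $E\rho_x=\tau_0$. It equals $(x/s)\tau_0$ on the span of
$\ket\psi$, and $\frac{1-x}{1-s}\tau_0$ on the orthogonal complement. Hence the
three divergences in the theorem are $d(x\|s)$, $d(s\|x)$ and
$d(\lambda x+(1-\lambda)s\|s)$. If $\tau_0$ is singular, choose an $E$-invariant
state $\tau_1$ whose support is $\ker\tau_0$, and replace $\rho_x$ by the faithful
state $(\rho_x+\tau_1)/2$. This halves all three divergences. Optimizing over $x$
completes the proof.
\end{proof}

\begin{remark}\label{rem:index}
The proof of Lemma~\ref{lem:reduction} shows that $h_+(1/\kappa)=0$, that is,
$\rho\le C(E)\,E\rho$. The vector~\eqref{eq:psi} shows that this is sharp, which
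recovers the known formula~\eqref{eq:index} for the index (see~\cite{PP86,GR22}).
The operator inequality alone is not enough for Theorem~\ref{thm:main}. Among
all pairs with $\rho\le C\tau$, a likelihood ratio equal to $C$ on an event of
very small probability brings $D(\tau\|\rho)/D(\rho\|\tau)$ arbitrarily close to
$f_*(C-1)/f_1(C-1)$. For $C=4$ this is about $0.634$, whereas
$\Lambda(1/4)-1\approx0.909$.
\end{remark}

\begin{remark}
For a pinching onto $m\ge2$ blocks we have $C(E)=m$, whatever the block sizes. So
the optimal constant in~\eqref{eq:mlsi} is $\Lambda(1/m)$, with or without side
information. When there is one summand and $\cH_B$ is trivial,
$C(E)=1/s_{\min}(\sigma)$ and~\eqref{eq:mlsi} is the theorem of~\cite{MFW16}.
\end{remark}

\section{Tensorization}

Let $\sigma_1,\dots,\sigma_n$ be faithful states on systems $A_1,\dots,A_n$, each
of dimension at least two, and let $\sigma^{(n)}=\sigma_1\otimes\cdots\otimes\sigma_n$.
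Let $\cK_n$ be the sum of the generators $X\mapsto X-\tr(\sigma_iX)\II$, the
$i$-th acting on $A_i$. For a state $\rho$ on $A_1\cdots A_nR$, let
$E_i\rho=\sigma_i\otimes\tr_{A_i}\rho$. In the normalization of~\cite{BDR20}, the
$1$-log-Sobolev constant with side information $R$ is
\[
\alpha_1^R(\cK_n):=\inf_\rho\;
\frac{\sum_{i=1}^n\tr\big[(\rho-E_i\rho)\big(\log\rho-\log(\sigma^{(n)}\otimes\rho_R)\big)\big]}
{4\,D(\rho\,\|\,\sigma^{(n)}\otimes\rho_R)} ,
\]
where the infimum is over faithful states for which the denominator is non-zero.
For trivial $R$ this is the constant $\alpha_1(\cK_n)$ of~\cite{BDR20}.

\begin{theorem}\label{thm:tensor}
Let $s=1/\max_i\tr\sigma_i^{-1}$. For every $n$ and every $R$,
\[
\alpha_1^R(\cK_n)\ge\tfrac14\Lambda(s).
\]
Moreover, for $\Psi_i=\lambda\cI+(1-\lambda)E_i$ with $0\le\lambda\le1$, and every
faithful state $\rho$,
\[
D\big(\Psi_1\cdots\Psi_n\rho\,\big\|\,\sigma^{(n)}\otimes\rho_R\big)
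\le\eta_\lambda(s)\,D\big(\rho\,\big\|\,\sigma^{(n)}\otimes\rho_R\big).
\]
Both constants are optimal whenever $\dim\cH_R\ge\max_i\dim\cH_{A_i}$.
\end{theorem}

\begin{proof}
Each $E_i$ has the form~\eqref{eq:E} with one summand, and
$C(E_i)\le\tr\sigma_i^{-1}\le1/s$. If $\omega,\omega'$ are faithful, then
$\log E_i\omega-\log E_i\omega'$ acts as the identity on $A_i$, so its trace
against $\omega-E_i\omega$ vanishes. This has two consequences. The $i$-th term
in the numerator of $\alpha_1^R$ equals $D(\rho\|E_i\rho)+D(E_i\rho\|\rho)$, and we
have the chain rule
\begin{equation}\label{eq:chain}
D(\omega\|E_i\omega')=D(\omega\|E_i\omega)+D(E_i\omega\|E_i\omega').
\end{equation}
The maps $E_i$ commute, so~\eqref{eq:chain} and data processing give
\[
D(\rho\|\sigma^{(n)}\otimes\rho_R)
=\sum_{i=1}^nD(E_1\cdots E_{i-1}\rho\,\|\,E_1\cdots E_i\rho)
\le\sum_{i=1}^nD(\rho\|E_i\rho).
\]
This is the strong subadditivity step of~\cite{BDR20}. Combining it
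with~\eqref{eq:mlsi} for each $E_i$ proves the first inequality.

For the second inequality we use induction on $n$, the case $n=1$
being~\eqref{eq:sdpi}. Put $\Psi'=\Psi_2\cdots\Psi_n$ and $E'=E_2\cdots E_n$.
By~\eqref{eq:chain},
\[
D(\Psi_1\Psi'\rho\|E_1E'\rho)
=D(\Psi_1\Psi'\rho\|E_1\Psi'\rho)+D(\Psi'E_1\rho\|E'E_1\rho).
\]
The first term is at most $\eta_\lambda(s)D(\rho\|E_1\rho)$, by~\eqref{eq:sdpi} and
data processing under $\Psi'$. The second is at most
$\eta_\lambda(s)D(E_1\rho\|E'E_1\rho)$, by the induction hypothesis with side
information $A_1R$. Here we use that $\eta_\lambda(s')\le\eta_\lambda(s)$ for
$s\le s'\le1/2$, which follows from Theorem~\ref{thm:main} for a conditional
expectation of index $1/s'$. Adding the two bounds and using~\eqref{eq:chain}
again completes the induction.

For optimality, choose $j$ with $\tr\sigma_j^{-1}=1/s$. On $A_jR$ the map $E_j$
has index exactly $1/s$. Take the extremal states of Theorem~\ref{thm:main} on
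$A_jR$, and put each other system $A_i$ in the state $\sigma_i$. The terms with
$i\ne j$ then vanish.
\end{proof}

\begin{remark}
For $n=1$ and $\dim\cH_R=r\le\dim\cH_A$, Theorem~\ref{thm:main} gives the exact
value $\alpha_1^R=\Lambda(1/C_r)/4$, where $C_r$ is the sum of the reciprocals of
the $r$ smallest eigenvalues of $\sigma$. By Lemma~\ref{lem:coin}, each additional
dimension of $R$ up to $\dim\cH_A$ strictly lowers the constant.
\end{remark}

We now return to the setting of~\cite{BDR20}. Recall the weighted norms
$\|X\|_{p,\sigma}=\big(\tr(\sigma^{1/2p}X\sigma^{1/2p})^p\big)^{1/p}$ for $X>0$.

\begin{corollary}\label{cor:bounds}
Let $s=1/\max_i\tr\sigma_i^{-1}$. Then
\[
\tfrac14<\tfrac14\Lambda(s)\le\alpha_1(\cK_n)
\le\tfrac14\Lambda\big(\min_is_{\min}(\sigma_i)\big).
\]
For $0<p\le q<1$, $X>0$ and $t\ge\Lambda(s)^{-1}\log\frac{1-p}{1-q}$ we have
$\|\e^{-t\cK_n}X\|_{p,\sigma^{(n)}}\ge\|X\|_{q,\sigma^{(n)}}$.
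\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:tensor}. The upper bound follows by testing
on states that differ from $\sigma^{(n)}$ in one factor. The generator $\cK_n$ is
primitive and strongly reversible. By~\cite[Corollary~17]{BDR20}, the last
inequality therefore holds as soon as
$t\ge\frac1{4\alpha_1(\cK_n)}\log\frac{1-p}{1-q}$.
\end{proof}

In this range of exponents, the corollary shortens the time required
in~\cite[Corollary~20]{BDR20} by the factor $\Lambda(s)$.

\section{Strong reversibility is necessary}

Fix a faithful state $\sigma$ and let
$\langle X,Y\rangle_\sigma=\tr(X^\dagger\sigma^{1/2}Y\sigma^{1/2})$. Let $\cL$ be
a Lindblad generator in the Heisenberg picture, so that $\e^{-t\cL}$ is completely
positive and unital. It is \emph{$\sigma$-reversible} if it is self-adjoint for
$\langle\cdot,\cdot\rangle_\sigma$. It is \emph{strongly $\sigma$-reversible} if it
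is self-adjoint for $\tr(\sigma X^\dagger Y)$. With
$\Delta_\sigma(X)=\sigma X\sigma^{-1}$ we have
$\tr(\sigma X^\dagger Y)=\langle X,\Delta_\sigma^{-1/2}Y\rangle_\sigma$. Hence a
reversible generator that commutes with $\Delta_\sigma$ is strongly reversible.

For $\rho>0$, not necessarily normalized, define
\[
X_\theta:=\frac1\theta\big(\sigma^{-\theta/2}\rho^\theta\sigma^{-\theta/2}-\II\big)
\quad(\theta\neq0),\qquad X_0:=\log\rho-\log\sigma .
\]
For reversible $\cL$ and $p>0$ let
\begin{equation}\label{eq:form}
\cE_{p,\cL}[\rho]:=\tfrac14\big\langle X_{1-1/p},\,\cL(X_{1/p})\big\rangle_\sigma .
\end{equation}
Since $\cL(\II)=0$, this is the quantity written $\cE_{p,\cL}(I_{p,2}(X))$
in~\cite{BDR20}, with $\rho=(\sigma^{1/4}X\sigma^{1/4})^2$. The
Stroock--Varopoulos inequality of~\cite[Theorem~14]{BDR20} states that
\begin{equation}\label{eq:SV}
\cE_{p,\cL}[\rho]\ge\cE_{q,\cL}[\rho]\qquad\text{for all }\rho>0,
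\end{equation}
whenever $\cL$ is strongly reversible and $0<p\le q\le2$. Write $\cL^{(n)}$ for
the generator of $(\e^{-t\cL})^{\otimes n}$, with reference state
$\sigma^{\otimes n}$.

\begin{theorem}\label{thm:SV}
Let $\cL$ be a $\sigma$-reversible Lindblad generator. The following are
equivalent.
\begin{itemize}
\item[{\rm(i)}] $\cL$ is strongly $\sigma$-reversible.
\item[{\rm(ii)}] $\cL^{(n)}$ satisfies~\eqref{eq:SV} for all $n$ and all
$0<p\le q\le2$.
\item[{\rm(iii)}] $\cL^{(2)}$ satisfies~\eqref{eq:SV} for one pair $0<p<q\le2$.
\end{itemize}
\end{theorem}

Let $V_\omega$ be the eigenspace of $\Delta_\sigma$ with eigenvalue $\e^\omega$.
These spaces are orthogonal for $\langle\cdot,\cdot\rangle_\sigma$, and
$V_\omega^\dagger=V_{-\omega}$. The proof rests on an expansion around the
invariant state, where~\eqref{eq:SV} is an equality to second order along $V_0$.

\begin{lemma}\label{lem:zero}
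If a $\sigma$-reversible generator $\cL$ satisfies~\eqref{eq:SV} for one pair
$0<p<q\le2$, then $\langle x_1,\cL(x_0)\rangle_\sigma=0$ for all $x_0\in V_0$ and
$x_1\in V_\omega$ with $\omega\ne0$.
\end{lemma}

\begin{proof}
Let $x$ be self-adjoint and $\rho=\sigma+\varepsilon\,\sigma^{1/2}x\sigma^{1/2}$.
By the divided difference formula for derivatives of matrix functions,
$X_\theta=\varepsilon M_\theta(x)+O(\varepsilon^2)$. Here $M_\theta$ acts on
$V_\omega$ as multiplication by
\[
m_\theta(\omega):=\frac{\sinh(\theta\omega/2)}{\theta\sinh(\omega/2)},
\]
extended by continuity to $\theta=0$ and to $\omega=0$. In particular
$m_\theta(0)=1$, and $m_\theta$ is even. Put
$Q_\theta(x)=\langle M_{1-\theta}x,\cL(M_\theta x)\rangle_\sigma$. Letting
$\varepsilon\to0$ in~\eqref{eq:SV} gives $Q_{1/p}(x)\ge Q_{1/q}(x)$.

Take $x=x_0+tx_1$, where $t$ is real and $x_0\in V_0$ and
$x_1\in V_\omega+V_{-\omega}$ are self-adjoint. By reversibility,
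$\langle x_1,\cL x_0\rangle_\sigma=\langle x_0,\cL x_1\rangle_\sigma$, and this
number is real. Thus
\[
Q_\theta(x)=\langle x_0,\cL x_0\rangle_\sigma
+t\,\big(m_\theta(\omega)+m_{1-\theta}(\omega)\big)
\langle x_1,\cL x_0\rangle_\sigma+O(t^2).
\]
The constant term does not depend on $\theta$, and $t$ can have either sign. So
the linear terms for $\theta=1/p$ and $\theta=1/q$ must agree. For $\omega\ne0$,
the function $\theta\mapsto m_\theta(\omega)$ is an even power series with
positive coefficients, hence strictly convex. Therefore
$m_\theta(\omega)+m_{1-\theta}(\omega)$ is strictly increasing for $\theta\ge1/2$.
Since $1/p>1/q\ge1/2$, we conclude that $\langle x_1,\cL x_0\rangle_\sigma=0$.
The self-adjoint elements span $V_0$ and $V_\omega+V_{-\omega}$ over
$\mathbb C$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:SV}]
Strong reversibility passes to $\cL^{(n)}$, so (i) implies (ii)
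by~\cite[Theorem~14]{BDR20}. Clearly (ii) implies (iii). Assume (iii), and let
$0\neq y\in V_\omega$ and $z\in V_{\omega'}$ with $\omega\ne\omega'$. Then
$y\otimes y^\dagger$ is fixed by $\Delta_{\sigma\otimes\sigma}$, while
$z\otimes y^\dagger$ lies in the eigenspace for $\e^{\omega'-\omega}\ne1$.
Lemma~\ref{lem:zero} applied to $\cL^{(2)}$ gives
\[
0=\big\langle z\otimes y^\dagger,\cL^{(2)}(y\otimes y^\dagger)\big\rangle_{\sigma\otimes\sigma}
=\langle z,\cL y\rangle_\sigma\langle y^\dagger,y^\dagger\rangle_\sigma
+\langle z,y\rangle_\sigma\langle y^\dagger,\cL y^\dagger\rangle_\sigma .
\]
As $\langle z,y\rangle_\sigma=0$, we get $\langle z,\cL y\rangle_\sigma=0$. So
$\cL$ preserves every $V_\omega$. It therefore commutes with $\Delta_\sigma$ and
is strongly reversible.
\end{proof}

The second copy in (iii) cannot be dropped. The following is proved in
Appendix~\ref{app:one}.

\begin{prop}\label{prop:one}
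Let $\sigma\ne\II/2$ be a faithful qubit state and fix $1<p<q\le2$. There is a
$\sigma$-reversible Lindblad generator that satisfies~\eqref{eq:SV} for this pair
and is not strongly reversible.
\end{prop}

\appendix

\section{Proof of Lemma~\ref{lem:coin}}\label{app:coin}

Letting $x\downarrow s$ gives $\eta_\lambda(s)\ge\lambda^2$. The ratio
$d(s\|x)/d(x\|s)$ is positive and continuous on $(s,1)$. It tends to $1$ as
$x\downarrow s$ and to infinity as $x\uparrow1$. Hence $1<\Lambda(s)\le2$.

Let $\varphi_c=f_*-cf_1$. By~\eqref{eq:hat}, $\Lambda(s)\ge1+c$ if and only if
$\widehat{\varphi_c}\ge0$ on $(0,1/\kappa)$. We have $\varphi_1''(z)=-z/(1+z)^2$.
For $\kappa=1$ this gives
$(\widehat{\varphi_1})''(z)=z\big[(1-z)^{-2}-(1+z)^{-2}\big]\ge0$, so
$\Lambda(1/2)=2$. For $\kappa<1$ it gives
$\widehat{\varphi_1}(z)=-(1-\kappa^2)z^3/6+O(z^4)$, so $\Lambda(s)<2$.

Let $s<1/2$ and $c=\Lambda(s)-1<1$. The infimum defining $\Lambda(s)$ is then
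attained, so $\widehat{\varphi_c}(z)=0$ for some $0<z<1/\kappa$. The function
$\varphi_c$ is strictly convex on $(-1,0]$ and vanishes at $0$. Hence
$\varphi_c(-\kappa z)/\kappa$ is strictly increasing in $\kappa$. Replacing $s$ by
$s'<s$ therefore makes $\widehat{\varphi_c}(z)$ negative, and so
$\Lambda(s')<\Lambda(s)$.\qed

\section{Proof of Proposition~\ref{prop:one}}\label{app:one}

Write $\sigma=\operatorname{diag}(s_0,s_1)$ with $s_0\ne s_1$. Let
$\cL_0(X)=X-\tr(\sigma X)\II$ and
$\mathcal S(X)=X_{10}\ket0\bra1+X_{01}\ket1\bra0$, and put
$\cL=\cL_0+\varepsilon\mathcal S$. The map $X\mapsto\tr(\sigma X)\II$ has a
positive definite Choi matrix. So for small $\varepsilon>0$ the map $\cI-\cL$ is
completely positive and unital, and $\cL$ is a Lindblad generator. It is
$\sigma$-reversible. It does not commute with $\Delta_\sigma$, so it is not
strongly reversible by~\cite[Lemma~12]{BDR20}.

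By homogeneity we may assume $\tr\rho=1$. Let $\rho$ have eigenvalues
$r_0\ge r_1$ with eigenvectors $e_0,e_1$, and put
$b=|\langle0|e_0\rangle\langle1|e_0\rangle|^2$. For $0<\theta<1$ we have
$|(\rho^\theta)_{01}|=\sqrt b\,(r_0^\theta-r_1^\theta)\le\sqrt b$. Evaluating
\eqref{eq:form} for $\mathcal S$ then gives
\begin{equation}\label{eq:S}
\big|\cE_{1/\theta,\mathcal S}[\rho]\big|\le\frac b{2\theta(1-\theta)} .
\end{equation}
Let $F$ take the value $r_k/s_i$ with probability $s_i|\langle i|e_k\rangle|^2$.
Let $F'$ be an independent copy of $F$, and put $U=\frac12\log(F/F')$. Then
$\E F^\theta=\tr\sigma^{1-\theta}\rho^\theta$ and $\E F=1$, so
\[
\cE_{1/\theta,\cL_0}[\rho]=\frac{1-\E F^\theta\,\E F^{1-\theta}}{4\theta(1-\theta)}
=\E\Big[\sqrt{FF'}\;\frac{\cosh U-\cosh((2\theta-1)U)}{1-(2\theta-1)^2}\Big].
\]
Expanding in powers of $U$ shows that the last fraction is strictly increasing in
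$\theta\in[1/2,1)$ when $U\ne0$. Consider the event that $F$ has indices
$(i,k)=(0,0)$ and $F'$ has indices $(1,0)$. It has probability $s_0s_1b$. On it
$\sqrt{FF'}\ge r_0\ge1/2$ and $U=\frac12\log(s_1/s_0)\ne0$. Hence
$\cE_{p,\cL_0}[\rho]-\cE_{q,\cL_0}[\rho]\ge c_0b$, where $c_0>0$ depends only on
$\sigma$, $p$ and $q$. Together with~\eqref{eq:S}, this gives~\eqref{eq:SV} for
$\cL$ once $\varepsilon$ is small enough.\qed

\end{document}
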